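\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}

\title{Selecting the Best Optimizing System:\\ A Short Proof of the Performance Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Si, Tang and Zheng on \textit{selecting the best optimizing system}. The theorem bounds the probability of false selection for an algorithm that runs stochastic gradient steps inside sequential halving. The proof rests on one observation: on a bounded domain, the change in squared distance to the optimizer during a projected step is a Lipschitz function of the stochastic gradient. A single Chernoff bound then compares the best system with any competitor. We obtain the original constants, remove one of the two terms of the bound, and weaken the dependence of the required budget on the gaps. The printed hypotheses need two corrections, and we show by example that the statement is false without either one.
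\end{abstract}

\section{Introduction}

A choice among several stochastic systems often has to be made before any of them has been tuned. Drugs should be compared at their best doses, and staffing plans at their best prices, but tuning and comparing draw on the same simulation budget. \citet{STZ} call this problem \textit{selecting the best optimizing system} (SBOS). Their algorithm, Sequential Elimination for Optimizing systems (SEO), tunes each remaining system by stochastic gradient steps and repeatedly discards the half that looks worse. Their main result, Theorem~1 of that paper, says that the probability of false selection (PFS) is exponentially small in the budget.

The difficulty is that the estimate of a system's optimal value averages observations taken at random, suboptimal decisions. The original proof bounds this error on both sides and for every system. It uses three tail estimates: for the noise in the observed values, for the gradient noise, and for the squared gradient noise. The last two are adapted from \citet[Section~4.1]{Lan}. The permitted error is split among these estimates, and two different exponential terms are carried through the elimination phases. We show that this decomposition can be avoided.

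\subsection{Main Contributions}

First, we replace the three tail estimates by one Chernoff bound. The usual analysis of a gradient step expands a squared distance and then studies the fluctuations of the resulting linear and quadratic terms. We use the expansion only for the \textit{mean} of the step. For its fluctuations we keep the projection, which makes the step Lipschitz in the gradient and hence sub-Gaussian. The squared noise needs no tail estimate.

Second, we analyze the optimization of the best system only. Poor tuning lowers a competitor's expected score, which can only help. Together these two points give a complete proof that uses nothing beyond the inequalities of Jensen, H\"older and Markov and the nonexpansiveness of projections.

Third, the conclusion is stronger. The second exponential term of the original bound disappears, arbitrary step-size coefficients are covered, and the budget threshold involves the complexity $H_2$ instead of the larger quantity $K/\Delta_2^2$. Corollary~\ref{cor} recovers the original theorem with its numerical constants, after two necessary corrections to its printed hypotheses (Section~\ref{sec:compare}).

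\subsection{Connections to Related Literature}

The closest work is \citet{STZ}, whose proof is the only one of this theorem that we know. We do not revisit their lower bounds or their data-driven model. \citet{WKZ} study a fixed-confidence version of the problem with a different algorithm.

The outer layer of SEO is the sequential halving method of \citet{KKS}; see also \citet[Chapter~33]{LS}. The device of applying Markov's inequality to the number of poor systems that beat the best one is due to \citet{KKS}. It is also used by \citet{STZ}, and we change only the cutoff.

For the inner layer, our bound on the mean of a step is the classical one \citep{NJLS}. Confidence bounds for the optimal value along a stochastic approximation run appear in \citet{LNS} and \citet{Guigues}. It is familiar from that work that one side of such a bound needs only feasibility of the iterates. \citet{LNNEN} control the linear and squared noise in a joint moment generating function over a restricted parameter range, and \citet{EP} control them as two martingales. Those analyses allow unbounded domains, which ours does not. That a bounded domain limits the harm done by large gradient noise is exploited, for heavy tails, by \citet{Liu} and \citet{FHL}. The symmetrization we apply to a Lipschitz function is standard; see, for example, \citet{Kontorovich}.

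\medskip
\textbf{Notations.} We write $[K]=\{1,\dots,K\}$, $\|\cdot\|$ for the Euclidean norm, and $\Pi_{\X}$ for the Euclidean projection onto $\X$. A random variable $U$ is \textit{$a$-sub-Gaussian} if $\E e^{\lambda(U-\E U)}\le e^{\lambda^2a^2/2}$ for all real $\lambda$.

\section{Setting}

There are $K\ge2$ systems. System $i$ has a compact convex decision set $\X_i$ in a Euclidean space, a continuous mean performance $f_i(x)=\E F_i(x,\xi)$, and optimal value $v_i=\max_{x\in\X_i}f_i(x)$. One sample at $(i,x)$ draws a fresh independent $\xi$ and returns $F_i(x,\xi)$ and a stochastic gradient $G_i(x,\xi)$. These two outputs may be dependent. At most $T$ samples can be taken.

We label the systems so that $v_1>v_2\ge\dots\ge v_K$, and put
\[
\Delta_i=v_1-v_i\quad(i\ge2),\qquad H_2=\max_{i\ge2}\frac{i}{\Delta_i^2},\qquad L=\lfloor\log_2K\rfloor .
\]
Throughout, $T\ge LK$. For smaller $T$ the algorithm is undefined, because its first phase has no samples to average.

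\section{Algorithm and Analysis for Simulation Optimization}

\subsection{The SEO Algorithm}

Fix step-size coefficients $c_1,\dots,c_K>0$, which may all be equal. A \textit{run of length $n$} of system $i$ from $x_1\in\X_i$ computes
\[
x_{t+1}=\Pi_{\X_i}\Big(x_t+\frac{c_i}{\sqrt n}\,G_i(x_t,\xi_t)\Big)\quad(t\in[n]),
\qquad \hat v_i=\frac1n\sum_{t=1}^nF_i(x_t,\xi_t).
\]
SEO starts from $\A_1=[K]$ and does the following in phases $\ell=1,\dots,L$.
\begin{enumerate}
\item Give each $i\in\A_\ell$ a run of length $\lfloor T/(L|\A_\ell|)\rfloor$, starting where its previous run stopped. (Any starting point determined by earlier phases will do.)
\item Let $\A_{\ell+1}$ consist of the $\lfloor|\A_\ell|/2\rfloor$ systems with the largest $\hat v_i$, breaking ties arbitrarily.
\end{enumerate}
The output is the only member of $\A_{L+1}$, so $\mathrm{PFS}=\Prob(1\notin\A_{L+1})$.

\subsection{Performance Guarantee}\label{sec:guarantee}

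The conditions below all follow from Assumption~1 of \citet{STZ}.

\begin{assumption}\label{ass}
There are positive constants $M,\sigma_{F,i},\sigma_{G,i}$ such that, for all $i\in[K]$ and $x\in\X_i$:
\begin{enumerate}
\item $f_i$ is concave, and $f_i'(x)=\E G_i(x,\xi)$ is a supergradient at $x$ with $\|f_i'(x)\|\le M$;
\item $F_i(x,\xi)$ is $\sigma_{F,i}$-sub-Gaussian;
\item $\delta=G_i(x,\xi)-f_i'(x)$ satisfies $\E\|\delta\|^2\le\sigma_{G,i}^2$ and $\E\exp(\|\delta\|^2/\sigma_{G,i}^2)\le e$.
\end{enumerate}
\end{assumption}

Let $S_i=(M^2+\sigma_{G,i}^2)^{1/2}$, and let $D_i$ be any positive number with
\begin{equation}\label{eq:D}
D_i^2\ge\tfrac12\max_{x,x'\in\X_i}\|x-x'\|^2 .
\end{equation}
The bias and the noise are measured by
\[
B=\frac{D_1^2}{c_1}+\frac{c_1S_1^2}{2},
\qquad
s=\max\{\sigma_{F,1}+4D_1\sigma_{G,1},\ \sigma_{F,2},\dots,\sigma_{F,K}\}.
\]
We first compare the best system with one competitor.

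\begin{proposition}\label{prop}
Under Assumption~\ref{ass}, give systems $1$ and $i\ge2$ independent runs of length $n$ from arbitrary fixed points. If $\sqrt n\,\Delta_i\ge B$, then
\[
\Prob(\hat v_i\ge\hat v_1)\le\exp\Big(-\frac{(\sqrt n\,\Delta_i-B)^2}{4s^2}\Big).
\]
\end{proposition}

Counting the competitors that beat system $1$ in each phase gives the guarantee.

\begin{theorem}\label{thm}
Under Assumption~\ref{ass}, if $T\ge64LH_2B^2$, then SEO satisfies
\[
\mathrm{PFS}\le24L\exp\Big(-\frac{T}{32Ls^2H_2}\Big).
\]
\end{theorem}

The original analysis takes $c_i=D_i/S_i$. For that choice we obtain the original theorem.

\begin{corollary}\label{cor}
Under Assumption~\ref{ass}, let $c_i=D_i/S_i$, set $\Delta_1=\Delta_2$, and let $M_\sigma=\max_{i\in[K]}\{3\sigma_{G,i}D_i+\sigma_{F,i}/\sqrt6\}$. If
\begin{equation}\label{eq:budget}
T\ge LK\Big(\max_{i\in[K]}\frac{12D_iS_i}{\Delta_i}\Big)^2,
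\end{equation}
or merely $T\ge LH_2(12D_1S_1)^2$, then
\begin{equation}\label{eq:pfs}
\mathrm{PFS}\le24L\exp\Big(-\frac{T}{192LM_\sigma^2H_2}\Big).
\end{equation}
\end{corollary}

All three statements are proved in Appendix~\ref{app}.

\subsection{Comparison with the Original Statement}\label{sec:compare}

The bound in Theorem~1 of \citet{STZ} is the right side of \eqref{eq:pfs} plus the positive term
\begin{equation}\label{eq:extra}
8L\exp\Big(-\frac{T^{3/2}}{16L\sqrt K\,M_\sigma H_2'}\Big),\qquad H_2'=\max_{i\ge2}\frac{i}{\Delta_i}.
\end{equation}
Its printed hypotheses differ from those of Corollary~\ref{cor} in two places.
\begin{itemize}
\item[(a)] The maximum in \eqref{eq:budget} is printed over $i\ge2$, although the original proof takes it over $[K]$. The two agree when, for instance, systems $1$ and $2$ have the same $D_iS_i$.
\item[(b)] Half the squared diameter is printed as the definition of $D_i$, rather than of $D_i^2$. The printed value satisfies \eqref{eq:D} whenever it is at least $1$, and our results then apply to it unchanged.
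\end{itemize}
Both corrections are necessary, whatever step sizes are used.

\begin{example}
Fix $n\ge1$ and take $K=2$, $T=2n$. Let $F_1(x,\xi)=x/\rho$ on $\X_1=[0,\rho]$ and $F_2\equiv1-1/(2n)$ on $\X_2=[0,r]$, and start both runs at $0$. Then $v_1=1$ and $\Delta_2=1/(2n)$. The first observation of system $1$ is $0$, so $\hat v_1\le1-1/n<\hat v_2$ and $\mathrm{PFS}=1$.

The assumptions hold with $M=1/\rho$ and all noise parameters equal to any $\varepsilon\in(0,1]$. For fixed $\rho$ and $r$, the bound \eqref{eq:pfs} and the term \eqref{eq:extra} tend to $0$ with $\varepsilon$. It remains to meet the budget condition uniformly in $\varepsilon$. For (a), take $\rho=1$ and $r$ small. Then $D_2S_2$ is arbitrarily small under either definition of $D_2$, so the condition over $i\ge2$ holds. For (b), take $\rho=r$ small. The printed definition gives $D_iS_i\le\frac12r^2\sqrt{r^{-2}+1}\to0$ for both systems, so even \eqref{eq:budget} holds.
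\end{example}

\section{Conclusion}

The guarantee for SEO follows from one pairwise Chernoff bound and the usual count for sequential halving. Only the best system has to be optimized well, and the projection makes each of its steps sub-Gaussian. This last point depends on the boundedness of $\X_1$, so an unbounded decision set for the best system would need a different argument.

\begin{thebibliography}{99}\small

\bibitem[Eldowa and Paudice(2023)]{EP}
K.~Eldowa and A.~Paudice. General tail bounds for non-smooth stochastic mirror descent. arXiv:2312.07142, 2023.

\bibitem[Fatkhullin et~al.(2025)]{FHL}
I.~Fatkhullin, F.~H\"ubler, and G.~Lan. Can SGD handle heavy-tailed noise? arXiv:2508.04860, 2025.

\bibitem[Guigues(2014)]{Guigues}
V.~Guigues. Multistep stochastic mirror descent for risk-averse convex stochastic programs based on extended polyhedral risk measures. arXiv:1407.6661, 2014.

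\bibitem[Karnin et~al.(2013)]{KKS}
Z.~Karnin, T.~Koren, and O.~Somekh. Almost optimal exploration in multi-armed bandits. \textit{International Conference on Machine Learning}, PMLR 28(3):1238--1246, 2013.

\bibitem[Kontorovich(2014)]{Kontorovich}
A.~Kontorovich. Concentration in unbounded metric spaces and algorithmic stability. \textit{International Conference on Machine Learning}, 2014.

\bibitem[Lan(2020)]{Lan}
G.~Lan. \textit{First-order and Stochastic Optimization Methods for Machine Learning}. Springer, 2020.

\bibitem[Lan et~al.(2012)]{LNS}
G.~Lan, A.~Nemirovski, and A.~Shapiro. Validation analysis of mirror descent stochastic approximation method. \textit{Mathematical Programming}, 134:425--458, 2012.

\bibitem[Lattimore and Szepesv\'ari(2020)]{LS}
T.~Lattimore and C.~Szepesv\'ari. \textit{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Liu(2025)]{Liu}
Z.~Liu. Online convex optimization with heavy tails: old algorithms, new regrets, and applications. arXiv:2508.07473, 2025.

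\bibitem[Liu et~al.(2023)]{LNNEN}
Z.~Liu, T.~D. Nguyen, T.~H. Nguyen, A.~Ene, and H.~L. Nguyen. High probability convergence of stochastic gradient methods. arXiv:2302.14843, 2023.

\bibitem[Nemirovski et~al.(2009)]{NJLS}
A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \textit{SIAM Journal on Optimization}, 19(4):1574--1609, 2009.

\bibitem[Si et~al.(2022)]{STZ}
N.~Si, Y.~Tang, and Z.~Zheng. Selecting the best optimizing system. arXiv:2201.03065. First posted in 2022 by Si and Zheng; we refer to the revised, three-author version.

\bibitem[Wang et~al.(2025)]{WKZ}
Y.~Wang, S.-H. Kim, and E.~Zhou. Fixed confidence and fixed tolerance bi-level optimization for selecting the best optimized system. arXiv:2501.10268, 2025.

\end{thebibliography}

\appendix
\section{Proofs of Statements}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop}]
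Let $x^*$ maximize $f_1$. Put $\gamma=c_1/\sqrt n$, $\sigma=\sigma_{G,1}$ and $R=\sqrt2D_1$, so that $\X_1$ has diameter at most $R$. For $x\in\X_1$ define
\[
w_x(g)=\frac{\|\Pi_{\X_1}(x+\gamma g)-x^*\|^2-\|x-x^*\|^2}{2\gamma}.
\]

\textit{One step.} Fix $x$, and write $G=G_1(x,\xi)$, $\delta=G-f_1'(x)$ and $W=w_x(G)$. The projection is nonexpansive, so $W\le\langle G,x-x^*\rangle+\gamma\|G\|^2/2$. By concavity and $\E\|G\|^2\le S_1^2$,
\begin{equation}\label{eq:mean}
\E W\le f_1(x)-v_1+\gamma S_1^2/2 .
\end{equation}
Since $|a^2-b^2|\le2R|a-b|$ for $a,b\in[0,R]$, nonexpansiveness also shows that $w_x$ is $R$-Lipschitz. Let $(W',\delta')$ be an independent copy of $(W,\delta)$. Then $|W-W'|\le R(\|\delta\|+\|\delta'\|)$. Jensen's inequality, the symmetry of $W-W'$, and the convexity of $\cosh$ give
\[
\E e^{\lambda(W-\E W)}\le\E e^{\lambda(W-W')}=\E\cosh\big(\lambda(W-W')\big)\le\E\cosh(2\lambda R\|\delta\|).
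\]
For $k\ge1$, the bound $\E e^{\|\delta\|^2/\sigma^2}\le e$ implies $\E\|\delta\|^{2k}\le(e-1)\,k!\,\sigma^{2k}\le(2k)!\,\sigma^{2k}/k!$, because $\binom{2k}{k}\ge2$. Hence
\[
\E\cosh(2\lambda R\|\delta\|)\le\sum_{k\ge0}\frac{(2\lambda R\sigma)^{2k}}{k!}=e^{\lambda^2(4D_1\sigma)^2/2},
\]
and $W$ is $4D_1\sigma$-sub-Gaussian.

\textit{The best system.} Along the run of system $1$, set
\[
W_t=w_{x_t}\big(G_1(x_t,\xi_t)\big),\qquad Y_t=W_t+v_1-F_1(x_t,\xi_t).
\]
Given the past, $Y_t$ has mean at most $\gamma S_1^2/2$ by \eqref{eq:mean}. It is also $s$-sub-Gaussian: by H\"older's inequality with exponents $(a+b)/a$ and $(a+b)/b$, the sum of an $a$-sub-Gaussian and a $b$-sub-Gaussian variable is $(a+b)$-sub-Gaussian, whatever their dependence. The $W_t$ telescope, so $\sum_tW_t\ge-D_1^2/\gamma$ and
\[
n(v_1-\hat v_1)\le D_1^2/\gamma+\sum_{t=1}^nY_t .
\]
Since $D_1^2/\gamma+n\gamma S_1^2/2=B\sqrt n$, conditioning one step at a time gives, for $\lambda\ge0$,
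\begin{equation}\label{eq:best}
\E e^{\lambda n(v_1-\hat v_1)}\le e^{\lambda B\sqrt n+n\lambda^2s^2/2}.
\end{equation}

\textit{The comparison.} Along the run of system $i$, given the past, $F_i(x_t,\xi_t)-v_i$ is $s$-sub-Gaussian with mean at most $0$. In the same way, $\E e^{\lambda n(\hat v_i-v_i)}\le e^{n\lambda^2s^2/2}$. By Markov's inequality, independence and \eqref{eq:best},
\[
\Prob(\hat v_i\ge\hat v_1)\le\E e^{\lambda n(\hat v_i-\hat v_1)}\le\exp\big(-\lambda(n\Delta_i-B\sqrt n)+n\lambda^2s^2\big).
\]
Take $\lambda=(n\Delta_i-B\sqrt n)/(2ns^2)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Put $\tau=T/(LH_2)$, so that $B\le\sqrt\tau/8$, and put $p=e^{-\tau/(32s^2)}$. Condition on the history before phase $\ell$, and suppose $1\in\A_\ell$. Let $m=|\A_\ell|\ge2$. As $T\ge Lm$, the run length satisfies $n=\lfloor T/(Lm)\rfloor\ge T/(2Lm)$.

Call $i\in\A_\ell\setminus\{1\}$ \textit{poor} if $i>11m/24$. For such $i$ we have $n\Delta_i^2\ge ni/H_2\ge11\tau/48$, and therefore
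\[
\sqrt n\,\Delta_i-B\ge\Big(\sqrt{\tfrac{11}{48}}-\tfrac18\Big)\sqrt\tau\ge\sqrt{\tau/8}.
\]
(The last inequality reduces to $17\ge12\sqrt2$.) By Proposition~\ref{prop}, the number $N$ of poor systems with $\hat v_i\ge\hat v_1$ has $\E N\le mp$.

If system $1$ is eliminated, then all $\lfloor m/2\rfloor\ge(m-1)/2$ survivors have $\hat v_i\ge\hat v_1$. Those that are not poor have labels $2\le i\le11m/24$, so there are at most $\max\{0,11m/24-1\}\le11m/24-1/2$ of them. Thus $N\ge m/24$. By Markov's inequality, this has probability at most $24p$. Summing over the $L$ phases proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Here $B=\frac32D_1S_1$, so $64LH_2B^2=LH_2(12D_1S_1)^2$. This is at most the right side of \eqref{eq:budget}, because $H_2\le K/\Delta_2^2$. Also $s\le\sqrt6M_\sigma$, because $4\le3\sqrt6$. Theorem~\ref{thm} now gives \eqref{eq:pfs}.
\end{proof}

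\end{document}
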